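\documentclass[10pt]{article}
\usepackage{a4wide,amsmath,amssymb}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\setlength{\parindent}{0mm}
\setlength{\parskip}{1mm}

\title{A short proof of the asymptotic fingerprinting capacity\\
for any fixed alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent{\it
We give a short proof that the fingerprinting capacity for a fixed alphabet size $q\geq2$, under the Marking Assumption in its restricted digit form, is asymptotic to $(q-1)/(2c^2\ln q)$ as the coalition size $c$ grows. Boesten and \v{S}kori\'{c} obtained this formula by assuming a smooth limiting attack and solving a continuum game with a topological argument.

Our proof works directly at finite $c$ and needs no smoothness assumption. The lower bound comes from the mean logarithm of a Beta variable. The upper bound comes from two moments of a binomial variable.}
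\end{abstract}

\section{Introduction}

\subsection{Collusion resistant fingerprinting}

A distributor who wants to trace leaked content can hide a different codeword in each copy, one symbol per segment. A coalition of $c$ users may respond by combining their copies. We work under the \emph{Marking Assumption} in its restricted digit form: in each segment the coalition must output a symbol that one of its members received.

Tardos \cite{Tardos} showed that the necessary code length grows as $c^2$. His binary construction draws a random bias for each segment and then draws the users' symbols independently according to that bias. A $q$-ary version with Dirichlet-distributed biases was given in \cite{SKC}.

\subsection{Related work: the asymptotic capacity}

The best achievable code rate is the value of a mutual information game, in which the distributor chooses a bias distribution and the coalition chooses an attack \cite{Moulin,AT,HM}. The binary asymptote $1/(2c^2\ln2)$ is due to Amiri and Tardos \cite{AT} and to Huang and Moulin \cite{HM}. The analysis in \cite{HM} uses a regularity assumption.

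Boesten and \v{S}kori\'{c} \cite{BS} found the asymptote for general $q$. They assume that the attack is described by twice differentiable functions, expand the payoff at fixed bias, and interchange the players by Sion's theorem. The attack then becomes a map from an orthant of a sphere to itself, and their lower bound follows from the surjectivity of this map and an estimate of its Jacobian. Huang and Moulin \cite{HMq} subsequently found saddle points of the continuum game by variational calculus.

Achievability has also been approached through decoders. Meerwald and Furon \cite{MF} tune a decoder to the worst attack and use it against all others. Oosterwijk, \v{S}kori\'{c} and Doumen \cite{OSD} showed that a score tuned to the interleaving attack reaches the asymptotic capacity. Its error probabilities were bounded in \cite{ISO}, using a Dirichlet distribution with a cutoff and the inequalities of Bernstein and Bennett. Laarhoven \cite{Laarhoven} studied the corresponding log-likelihood scores for $q=2$.

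\subsection{Contributions and outline}

We prove the theorem of \cite{BS} for every fixed $q\geq2$, allowing all attacks that satisfy the Marking Assumption. We write down a strategy for each player and bound the payoff that it guarantees. This requires no continuum limit, minimax theorem, topology or tail estimate.

Two ideas in the lower bound are borrowed. Scoring an arbitrary attack as if it were interleaving is the idea behind \cite{MF,OSD,Laarhoven}. Repairing the Dirichlet$(\frac12)$ distribution by adding a little weight near the boundary is a device of Xie and Barron \cite{XB} from universal data compression. For the upper bound we let the coalition output each symbol with probability proportional to a power of its tally, with exponent slightly above~$1$.

Section~\ref{sec:prelim} defines the game and collects two lemmas on single random variables. Section~\ref{sec:analysis} bounds the payoff function, and Section~\ref{sec:solution} completes the proof. In Section~\ref{sec:discussion} we compare with the continuum game.

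\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

The alphabet is $\{1,\ldots,q\}$ with $q\geq2$. Boldface letters are vectors indexed by the alphabet. Constants implied by $\cO(\cdot)$ depend only on $q$. We write $\psi=\Gamma'/\Gamma$ for the digamma function. With the convention $0\ln0=0$, we put
\[
\phi(t)\triangleq t\ln t-t+1\;\geq0\qquad(t\geq0).
\]

\subsection{Symbol biases and the collusion attack}

The bias $\vec P$ of a segment is a random probability vector with distribution $F$. Given $\vec P=\vec p$, the $c$ colluders receive independent symbols with distribution $\vec p$. The tally $\Sigma_y$ counts the colluders who receive $y$, so it is binomial with parameters $c$ and $p_y$.

The colluders see $\vec\Sigma=\vec\sigma$, but not $\vec P$, and output $Y=y$ with probability $\theta_{y|\vec\sigma}$. An \emph{attack} is any such family $\vec\theta$ satisfying the Marking Assumption, i.e.\ $\theta_{y|\vec\sigma}=0$ whenever $\sigma_y=0$. The tally of the output symbol therefore satisfies
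\[
N\triangleq\Sigma_Y\geq1.
\]
An example is the interleaving attack $\theta_{y|\vec\sigma}=\sigma_y/c$.

\subsection{Fingerprinting capacity}

Let $\E_{\vec p}$ denote expectation given $\vec P=\vec p$, and let $\tau_y\triangleq\E_{\vec p}[\theta_{y|\vec\Sigma}]$ be the probability of the output $y$. The mutual information $I(Y;\vec\Sigma\mid\vec P=\vec p)$, in nats, is
\[
I_{\vec\theta}(\vec p)\triangleq\E_{\vec p}\left[\ln\frac{\theta_{Y|\vec\Sigma}}{\tau_Y}\right].
\]
As in \cite{BS}, our starting point is the expression for the capacity in $q$-ary symbols,
\begin{equation}
C_c(q)=\frac1{c\ln q}\,\max_F\min_{\vec\theta}\int I_{\vec\theta}\,{\rm d}F.
\label{eq:game}
\end{equation}

\subsection{Useful lemmas}

\begin{lemma}[Classical]
\label{lem:beta}
A ${\rm Beta}(a,b)$ variable $U$ has $\E[U]=a/(a+b)$ and $\E[\ln U]=\psi(a)-\psi(a+b)$. For $x>0$,
\begin{equation}
\ln x-\frac1{2x}-\frac1{12x^2}\;\leq\;\psi(x)\;\leq\;\ln x-\frac1{2x}.
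\label{eq:psi}
\end{equation}
\end{lemma}

The formula for $\E[\ln U]$ is the logarithmic derivative of the Beta integral with respect to $a$. The bounds (\ref{eq:psi}) are Stirling's estimates for $\psi$, and follow from Binet's formula \cite[6.3.21]{AS}.

\begin{lemma}
\label{lem:binomial}
Let $1<s<2$. There is a constant $B_s$, depending only on $s$, such that if $cX$ is binomial with parameters $c\geq1$ and $p\in(0,1]$, then
\[
p^s\,\E\big[\phi(X^s/p^s)\big]\leq\frac{s^2(1-p)}{2c}+3B_s\,c^{-(1+s)/2}.
\]
\end{lemma}

{\it Proof:}
The continuous function $\phi(t^s)$ equals $\frac{s^2}2(t-1)^2$ up to a cubic error near $t=1$, and it grows like $s\,t^s\ln t$ at infinity. Since $s<1+s<3$, there is a constant $B_s>0$ with
\begin{equation}
\phi(t^s)\leq\tfrac{s^2}2(t-1)^2+B_s|t-1|^{1+s}\qquad\mbox{for all }t\geq0.
\label{eq:phi}
\end{equation}
Put $W=\sqrt c\,(X-p)$ and $v=p(1-p)\leq\frac14$. Then $\E[W^2]=v$ and $\E[W^4]=3v^2+v(1-6v)/c\leq2v$. Hence $\E|W|^{1+s}\leq\E[W^2+W^4]\leq3p$. Taking $t=X/p$ in (\ref{eq:phi}) gives
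\[
p^s\,\E\big[\phi(X^s/p^s)\big]\leq p^{s-1}\,\frac{s^2(1-p)}{2c}+B_s\,c^{-(1+s)/2}\,\frac{\E|W|^{1+s}}p,
\]
and the claim follows from $p^{s-1}\leq1$.
\hfill$\square$

\section{Analysis of the payoff function}
\label{sec:analysis}

\subsection{Mutual information}

Both halves of the proof start from a standard variational bound on mutual information.

\begin{lemma}
\label{lem:gibbs}
Let $\vec r$ be a probability vector with $r_y>0$ whenever $p_y>0$. For every attack,
\[
\E_{\vec p}\left[\ln\frac{N}{c\,p_Y}\right]\;\leq\;I_{\vec\theta}(\vec p)\;\leq\;
\E_{\vec p}\left[\ln\frac{\theta_{Y|\vec\Sigma}}{r_Y}\right].
\]
\end{lemma}

{\it Proof:}
The two inequalities say that $\E_{\vec p}[\ln R_i]\leq0$ for
\[
R_1=\frac{\Sigma_Y\,\tau_Y}{c\,p_Y\,\theta_{Y|\vec\Sigma}},\qquad R_2=\frac{r_Y}{\tau_Y}.
\]
Summing over the outcomes of positive probability, we find
\[
\E_{\vec p}[R_1]\leq\sum_{y:\,p_y>0}\tau_y\frac{\E_{\vec p}[\Sigma_y]}{c\,p_y}=1,
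\qquad \E_{\vec p}[R_2]\leq\sum_yr_y=1.
\]
Now use $\ln R_i\leq R_i-1$.
\hfill$\square$

\subsection{Averaging over a Dirichlet bias}

For $\kappa\in\{\frac12,\frac14\}$, let $F_\kappa$ be the Dirichlet distribution, with density proportional to $\prod_yp_y^{\kappa-1}$ on the simplex. Fix any attack, and write $\E_\kappa$ for the expectation over $(\vec P,\vec\Sigma,Y)$ when $\vec P$ has distribution $F_\kappa$.

Given $\vec\Sigma=\vec\sigma$, the density of $\vec P$ is proportional to $\prod_yp_y^{\sigma_y+\kappa-1}$. Conditioning also on $Y$ does not change it, because the attack sees only $\vec\Sigma$. Thus
\begin{equation}
\mbox{given }(\vec\Sigma,Y),\qquad P_Y\sim{\rm Beta}\big(N+\kappa,\;c-N+(q-1)\kappa\big).
\label{eq:posterior}
\end{equation}
We average the first inequality of Lemma~\ref{lem:gibbs} and apply Lemma~\ref{lem:beta}:
\begin{align}
\int I_{\vec\theta}\,{\rm d}F_\kappa
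&\geq\psi(c+q\kappa)-\ln c+\E_\kappa\big[\ln N-\psi(N+\kappa)\big]\nonumber\\
&\geq\frac{2q\kappa-1}{2c}+\E_\kappa\left[\frac1{2(N+\kappa)}-\frac\kappa N\right]-\cO(c^{-2}).
\label{eq:key}
\end{align}
The second line uses (\ref{eq:psi}) and $\ln(1+\kappa/N)\leq\kappa/N$. Its error term comes only from $\psi(c+q\kappa)-\ln c$, so it does not depend on the attack.

\section{Asymptotic solution of the game}
\label{sec:solution}

We begin with the distributor. At $\kappa=\frac12$ the first term of (\ref{eq:key}) is the value we want, but the second term is negative. At $\kappa=\frac14$ the second term is positive, and a small admixture of $F_{1/4}$ is enough to cancel the loss.

\begin{theorem}
\label{the:lower}
Fix $q\geq2$. For each $c$ there is a bias distribution $F$ such that every attack satisfies
\[
\int I_{\vec\theta}\,{\rm d}F\geq\frac{q-1}{2c}-\cO(c^{-5/4}).
\]
\end{theorem}

\underline{\it Proof:}
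Since $N\geq1$, we have $\frac1{2N+1}-\frac1{2N}\geq-\frac1{4N^2}$ and $\frac2{4N+1}-\frac1{4N}\geq\frac1{8N}$. Also $2q\kappa-1\geq0$ at $\kappa=\frac14$. Hence (\ref{eq:key}) gives
\begin{align}
\int I_{\vec\theta}\,{\rm d}F_{1/2}&\geq\frac{q-1}{2c}-\frac14\E_{1/2}[N^{-2}]-\cO(c^{-2}),
\label{eq:half}\\
\int I_{\vec\theta}\,{\rm d}F_{1/4}&\geq\frac18\E_{1/4}[N^{-1}]-\cO(c^{-2}).
\label{eq:quarter}
\end{align}
The density of $F_{1/2}$ with respect to $F_{1/4}$ is $A\prod_\alpha p_\alpha^{1/4}$, where $A$ depends only on $q$. This is at most $Ap_y^{1/4}$ for every $y$. By (\ref{eq:posterior}),
\[
\E_{1/4}[P_Y\mid\vec\Sigma,Y]=\frac{N+1/4}{c+q/4}\leq\frac{2N}c.
\]
A change of measure followed by Jensen's inequality therefore yields
\begin{equation}
\E_{1/2}[N^{-2}]\leq A\,\E_{1/4}\big[N^{-2}P_Y^{1/4}\big]
\leq A\,\E_{1/4}\big[N^{-2}(2N/c)^{1/4}\big]
\leq2Ac^{-1/4}\,\E_{1/4}[N^{-1}].
\label{eq:compare}
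\end{equation}
Set $\eta=4Ac^{-1/4}$ and $F=(F_{1/2}+\eta F_{1/4})/(1+\eta)$. Add $\eta$ times (\ref{eq:quarter}) to (\ref{eq:half}). By (\ref{eq:compare}) the terms containing $N$ have a nonnegative sum, so
\[
(1+\eta)\int I_{\vec\theta}\,{\rm d}F\geq\frac{q-1}{2c}-\cO(c^{-2}).
\]
Dividing by $1+\eta$ proves the claim.
\hfill$\square$

For the coalition we use a slight deformation of the interleaving attack.

\begin{theorem}
\label{the:upper}
Let $1<s<2$. The attack $\theta_{y|\vec\sigma}=\sigma_y^s/\sum_\alpha\sigma_\alpha^s$ satisfies, for every $c$ and every bias $\vec p$,
\[
I_{\vec\theta}(\vec p)\leq q^{s-1}\left(\frac{s^2(q-1)}{2c}+3qB_s\,c^{-(1+s)/2}\right).
\]
\end{theorem}

\underline{\it Proof:}
The Marking Assumption holds because $0^s=0$. Symbols with $p_y=0$ never occur, and we leave them out of all sums. Put $X_y=\Sigma_y/c$, $Z=\sum_yX_y^s$ and $z=\sum_yp_y^s$. Then $\theta_{y|\vec\Sigma}=X_y^s/Z$, and $Z\geq q^{1-s}$ by convexity. With $r_y=p_y^s/z$, the definition of $\phi$ gives
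\[
Z\sum_y\theta_{y|\vec\Sigma}\ln\frac{\theta_{y|\vec\Sigma}}{r_y}
=\sum_yX_y^s\ln\frac{X_y^s}{p_y^s}-Z\ln\frac Zz
=\sum_yp_y^s\,\phi(X_y^s/p_y^s)-z\,\phi(Z/z).
\]
Divide by $Z$, and use $\phi\geq0$ and $1/Z\leq q^{s-1}$. The second inequality of Lemma~\ref{lem:gibbs} then gives
\[
I_{\vec\theta}(\vec p)\leq q^{s-1}\sum_yp_y^s\,\E_{\vec p}\big[\phi(X_y^s/p_y^s)\big].
\]
Apply Lemma~\ref{lem:binomial} to each term and use $\sum_y(1-p_y)\leq q-1$.
\hfill$\square$

Combining the two bounds gives the capacity formula of \cite{BS}.

\begin{theorem}
\label{the:main}
For every fixed $q\geq2$, the capacity (\ref{eq:game}), with the minimum taken over all attacks satisfying the Marking Assumption, obeys
\[
C_c(q)=(1+o(1))\,\frac{q-1}{2c^2\ln q}\qquad(c\to\infty).
\]
\end{theorem}

\underline{\it Proof:}
Fix $s\in(1,2)$, so that $c^{-(1+s)/2}=o(1/c)$. Inserting Theorems~\ref{the:lower} and~\ref{the:upper} into (\ref{eq:game}), we obtain
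\[
q-1\;\leq\;\liminf_{c\to\infty}\,(2c^2\ln q)\,C_c(q)
\;\leq\;\limsup_{c\to\infty}\,(2c^2\ln q)\,C_c(q)\;\leq\;q^{s-1}s^2(q-1).
\]
Let $s\downarrow1$.
\hfill$\square$

\section{Discussion}
\label{sec:discussion}

The proof of Theorem~\ref{the:main} is complete. We add two comments on its relation to \cite{BS}.

\begin{itemize}
\item
\emph{The interleaving attack cannot replace the attack of Theorem~\ref{the:upper}.}
Its payoff is $\sum_y\E_{\vec p}[X_y\ln(X_y/p_y)]$, in which every term is nonnegative by Jensen's inequality. Take $p_1=\cdots=p_{q-1}=1/c$. Then $cI_{\vec\theta}(\vec p)\geq(q-1)\E_{\vec p}[\Sigma_1\ln\Sigma_1]$, and $\Sigma_1$ tends in law to a Poisson variable of mean $1$. The values $2,3,4$ alone give
\[
\liminf_{c\to\infty}cI_{\vec\theta}(\vec p)\geq
\frac{q-1}e\left(\ln2+\frac{\ln3}2+\frac{\ln4}6\right)>0.54\,(q-1).
\]
This exceeds $(q-1)/2$. So the expansion at fixed $\vec p$ used in \cite{BS} is not uniform near the boundary of the simplex. The effect itself is known from the Bernstein approximation of the entropy function \cite{BraessSauer}. Taking $s>1$ suppresses the rare symbols that cause it.

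\item
\emph{The continuum game also has a short solution.}
In \cite{BS} an attack is a twice differentiable map $\vec g$ from the simplex to itself, with $g_y=0$ on the face $p_y=0$. The limiting payoff is
\[
T(\vec p)=\sum_{y:\,g_y>0}\frac1{g_y}\sum_{\alpha,\beta}
(\delta_{\alpha\beta}p_\alpha-p_\alpha p_\beta)
\frac{\partial g_y}{\partial p_\alpha}\frac{\partial g_y}{\partial p_\beta},
\]
and the result takes the form $\min_{\vec g}\sup_{\vec p}T=q-1$. The choice $\vec g=\vec p$ gives $\sup T=q-1$.

For the lower bound, substitute $p_\alpha=u_\alpha^2$ as in \cite{BS}, but let $\vec u$ range over the whole unit sphere in $\mathbb R^q$. For $\varepsilon>0$ put $f_y={\rm sign}(u_y)(\sqrt{g_y+\varepsilon}-\sqrt\varepsilon)$. This function is Lipschitz and odd in $u_y$. By the chain rule, the tangential gradients satisfy $\sum_y\|\nabla f_y\|^2\leq T$ almost everywhere. The Poincar\'e inequality on this sphere states that ${\rm Av}\|\nabla f\|^2\geq(q-1){\rm Av}f^2$ for Lipschitz $f$ of mean zero, where ${\rm Av}$ is the uniform average. Summing over $y$ and letting $\varepsilon\downarrow0$ gives ${\rm Av}\,T\geq(q-1){\rm Av}\sum_yg_y=q-1$. Compare the variational treatment of this game in \cite{HMq}.
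\end{itemize}

Our estimates are for fixed $q$ and do not identify the second-order term of the capacity. The distribution in Theorem~\ref{the:lower} tends to $F_{1/2}$ in total variation, but we have not shown that $F_{1/2}$ itself guarantees the asymptotic capacity against all attacks.

\end{document}
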